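# Lower bounds for a semiparametric contaminated regression model with a rare unknown component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture of two linear regressions in which one component is known, while the other has unknown coefficients, an unknown smooth symmetric error density and a small weight $p\asymp n^{-b}$. The slope is bounded away from zero. The usual estimators of the error distribution pool the residuals. We prove that no pooled estimator can beat the rate $(np^2)^{-1/2}$, even if it is given the Euclidean parameter. Under Weibull-type tail conditions on the known noise and on the design, we show that the minimax rate is instead $(np^{1+\min(\kappa,1)})^{-1/2}$, up to a factor $n^{o(1)}$, whenever this quantity tends to zero. The index $\kappa$ compares the two tails. When the known noise and the design are standard Gaussian and the slope $\beta$ exceeds 1, we have $\kappa=1/\beta^2$, and we find the exact asymptotic minimax risk for the proportion and for the error distribution function.

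## 1 Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ such that
$$
Y=\varepsilon^{[0]}\ \text{ if } U=0,\qquad Y=\alpha+\beta X+\varepsilon^{[1]}\ \text{ if } U=1 .
$$
The label $U$ is an unobserved Bernoulli variable with parameter $p$, and $U,X,\varepsilon^{[0]},\varepsilon^{[1]}$ are independent. The last three have densities $h,f_0,f$ and distribution functions $H,F_0,F$; capital letters also denote the corresponding measures. Only $f_0$ is known, and $f$ and $f_0$ are even. The density of $(X,Y)$ is
$$
g(x,y)=h(x)\,[\,pf(y-\alpha-\beta x)+(1-p)f_0(y)\,].\tag{1}
$$

Vandekerkhove [15] introduced (1) as a semiparametric version of the ChIP-chip model of Martin-Magniette *et al.* [12], where $p$ is the proportion of enriched probes. His method rests on the *$\theta$-transformation* $Y_i^\theta=Y_i-\alpha-\beta X_i$, with $\theta=(\alpha,\beta)$. These residuals are pooled into one sample, and the contribution of the known component is subtracted from their empirical distribution. The rates stated in [15] are $n^{-1/4+\gamma}$ for $(p,\theta)$ and $n^{-1/6+\gamma}$ for $F$. (We do not use them. They need care, since the contrast of [15] vanishes along a segment when $X$ is symmetric about its mean.)

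Bordes, Kojadinovic and Vandekerkhove [3] estimate $(p,\theta)$ by moments and keep the pooled estimator of $F$. For fixed $p$ they obtain the rate $n^{-1/2}$ for both, without symmetry. See [7] for a related moment method and [10] for general semiparametric mixtures of regressions.

The dependence on $n$ being settled, we ask how far the dependence on $p$ can be improved. Section 4 of [15] singles out two unfavourable situations: a small $p$, and a term $\beta X$ whose tails are heavier than those of the noise. We show that the second one in fact compensates for the first, provided that the residuals are not pooled. Take $p\asymp n^{-b}$, $\beta$ away from 0, and $f$ in a class of twice differentiable densities. Our results are the following.

* A pooled estimator of $F$ or $f$ has effective sample size at most $np^2$ (Theorem 3.2).
* Under the tail conditions (T) below, the optimal effective sample size is $np^{1+\min(\kappa,1)}$ up to $n^{o(1)}$. When it tends to infinity, one estimator attains it for $p,\alpha,\beta,F$ and $f$ together, without knowing $b$ or $h$ (Theorem 3.1).
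* In the Gaussian case with $\kappa<1$, no logarithmic factor appears for $p$ and $F$, and the minimax constants are explicit (Theorem 4.1).

For the design, slope and known noise simulated in [15], namely $X\sim\mathcal N(0,9)$, $\beta=1$ and $\varepsilon^{[0]}\sim\mathcal N(0,1)$, the effective sample size is $np^{10/9}$ instead of $np^2$. Pooled estimators fail for $b\ge1/2$, whereas $F$ can be estimated for $b<9/10$ and not for $b>9/10$.

That the tails reveal a rare component is the main idea of sparse mixture detection [11, 6]. Our Gaussian threshold $b=\beta^2/(1+\beta^2)$ is the detection boundary for a contamination of $\mathcal N(0,1)$ by $\mathcal N(0,1+\beta^2)$ found by Cai, Jeng and Jin [5]; see also [1]. Vanishing proportions are estimated in [17] for normal mixtures and in [8] for a translate of a known density, and [13] treats a nonparametric component without covariate. To our knowledge, the optimal rates for the nonparametric component of (1) in this regime, the exact constants and the loss due to pooling are new.

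Section 2 defines the estimator. Section 3 gives the rates and the lower bound for pooled methods, and Section 4 treats the Gaussian case. Three technical lemmas are proved in the appendix (Section 5).

## 2 Estimating method

Fix $K>1$ and $M,L>0$. Let $\Phi=\{|\alpha|\le K,\ 1/K\le|\beta|\le K\}$, and let $\mathcal F$ be the set of even $C^2$ densities with
$$
\|f\|_\infty\le M,\qquad \|\dot f\|_\infty+\|\ddot f\|_\infty+\int|\dot f|+\int|u|^3f(u)\,du\le L.\tag{2}
$$
Dots denote derivatives, and primes will mark a second parameter value.

We need $\mathcal F$ to be rich enough. Fix an even density $\psi\le1$ which equals 1 near 0, is positive exactly on a bounded interval, and has a $C^\infty$ square root. Put $\psi_w=\psi(\cdot/w)/w$. We assume throughout that $L$ is so large that $\psi_w$ satisfies (2) with $L/2$ in place of $L$ for $1/M\le w\le2/M$.

For $\xi=(p,\alpha,\beta,f)\in\Xi:=[0,1]\times\Phi\times\mathcal F$, let $P_\xi$ be the law (1). Let $P_{\xi,n}$ be the same law with $H$ replaced by the empirical measure $H_n$ of the $X_i$, and let $\mathbb P_n$ be the empirical measure of the pairs. For intervals $I,J$ and $t\in\mathbb R$, define
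$$
S(I,J,t)=\{(x,y):x\in I,\ y-tx\in J\},\qquad D(P,Q)=\sup_{S}\big|\sqrt{P(S)}-\sqrt{Q(S)}\big|,
$$
the supremum being over all such sets. Our estimator $\hat\xi_n$ minimizes $D(\mathbb P_n,P_{\xi,n})$ over $\Xi$, up to $1/n$.

This is a minimum distance estimator in the manner of Yatracos [16]. The square roots standardize the counts, as higher criticism does [6]. We make no claim about its computational cost.

**Lemma 2.1.** *There is a universal constant $C$ such that, for all $\xi\in\Xi$ and $n\ge2$, we have $D(P_{\hat\xi_n},P_\xi)\le C\sqrt{\log n/n}$ with probability at least $1-n^{-2}$.*

*Proof.* The sets $S$ are intersections of at most four half-planes, so their shatter coefficient $\mathsf s(n)$ is polynomially bounded. We use the relative deviation inequalities [4, Theorem 5.1]: each of
$$
\sup_S\frac{P_\xi(S)-\mathbb P_n(S)}{\sqrt{P_\xi(S)}},\qquad \sup_S\frac{\mathbb P_n(S)-P_\xi(S)}{\sqrt{\mathbb P_n(S)}}
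$$
is at most $2\sqrt{\log(4\,\mathsf s(2n)/\epsilon)/n}$ with probability at least $1-\epsilon$. Hence $D_n:=D(\mathbb P_n,P_\xi)\le C\sqrt{\log n/n}$ with the required probability.

Under any $\xi'$, given the label and the error, the event $(X,Y)\in S$ means that $X$ lies in an interval. Minkowski's inequality therefore gives
$$
D(P_{\xi',n},P_{\xi'})\le\sup_I\big|\sqrt{H_n(I)}-\sqrt{H(I)}\big|\le D_n .
$$
By the triangle inequality, $D(P_{\hat\xi_n},P_\xi)\le4D_n+1/n$. $\square$

## 3 Lower bounds and rates of convergence

### 3.1 Assumptions and stability

**Tail conditions (T).** There are $a,c_0\in(0,\infty)$ and $c_1\in[0,\infty]$ such that:

i) $f_0$ is even, continuous and positive, and $-\log f_0(y)\sim c_0|y|^a$ as $|y|\to\infty$;

ii) $E(X^2)<\infty$, and $-\log h(x)/|x|^a\to c_1$ as $|x|\to\infty$.

These conditions allow Gaussian, Laplace and logistic $f_0$. They allow bounded designs ($c_1=\infty$), Gaussian designs, and Student designs with finite variance ($c_1=0$).

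Fix $b\in(0,1)$ and $\beta_*$ with $1/K<|\beta_*|<K$. Set
$$
\kappa=\frac{c_1}{c_0|\beta_*|^a},\qquad r=\frac{1-b\,(1+\min(\kappa,1))}{2},
$$
$$
\Xi_n=\{\xi\in\Xi:\ n^{-b}/2\le p\le2n^{-b},\ |\beta-\beta_*|\le1/\log n\}.
$$
The localization only serves to fix the exponent, and $\hat\xi_n$ does not use it. From now on $n$ is large, and the constants $c,C>0$ and the $o(1)$ terms are uniform over $\Xi_n$.

We measure the error of an estimate $\xi'$ by
$$
e_1=|p'/p-1|,\quad e_2=|\alpha'-\alpha|,\quad e_3=|\beta'-\beta|,\quad e_4=\|F'-F\|_\infty,\quad e_5=\|f'-f\|_\infty^{5/4}.
$$
The power $5/4$ puts the usual density rate, with exponent $2/5$, on the same scale as the other four.

**Gaussian condition (G).** Both $f_0$ and $h$ equal the standard Gaussian density $\varphi$, and $\beta_*>1$.

Under (G) we have $\kappa=\beta_*^{-2}<1$, and we write $N=N(\xi)=np^{1+1/\beta^2}$. Note that $p^{1/\beta^2}\asymp p^\kappa$ on $\Xi_n$.

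**Lemma 3.1.** *Assume (T) and $r>0$. Let $\xi\in\Xi_n$ and $\xi'\in\Xi$ satisfy $D(P_\xi,P_{\xi'})\le\eta:=n^{-1/2}(\log n)^2$. Then:*

i) *$|p'-p|\le C\eta$ and $\max_je_j\le n^{-r+o(1)}$;*

ii) *under (G), $|\alpha'-\alpha|+|\beta'-\beta|\le N^{-1/2}e^{-c\sqrt{\log n}}$.*

The proof is in Section 5.1.

### 3.2 The minimax exponent

Below, $\inf$ ranges over all estimators, including those that know $h$, $b$ and $\beta_*$.

**Theorem 3.1.** *Assume (T), and let $\gamma>0$.*

i) *If $r>0$, the estimator $\hat\xi_n$ satisfies $\sup_{\Xi_n}P(\max_je_j>n^{-r+\gamma})\le n^{-2}$ for large $n$.*

ii) *If $r>0$, then for each $j=1,\dots,5$,*
$$\liminf_n\ \inf\ \sup_{\Xi_n}P(e_j>n^{-r-\gamma})\ge1/2 .$$

iii) *If $r<0$, there is $c>0$ such that $\liminf_n\inf\sup_{\Xi_n}P(e_j>c)\ge1/2$ for $j=1,2,4,5$.*

*Comment.* The rate is $(np^2)^{-1/2}$ when $\beta X$ has lighter tails than the known noise. When $\kappa=0$ it is $(np)^{-1/2}$ up to $n^{o(1)}$, the rate associated with a sample of $np$ labelled observations.

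*Proof.* Part i) follows from Lemmas 2.1 and 3.1.

For the lower bounds, take $f=\psi_{2/M}$, $\xi=(n^{-b},0,\beta_*,f)$ and $\rho\in(0,1]$. We obtain $\xi'$ by changing one coordinate. For $j=1,2,3$ take $p'=p(1+\rho)$, $\alpha'=\rho$ and $\beta'=\beta_*+\rho$ respectively. For $j=4,5$ take
$$
f'=(1-\lambda)f+\lambda\psi_w,\qquad(\lambda,w)=\begin{cases}(c_2\rho,\ 1/M),&j=4,\\(c_2\rho^{6/5},\ \rho^{2/5}/M),&j=5.\end{cases}\tag{3}
$$
If the constant $c_2$ is small, then $f'\in\mathcal F$. In both cases $\lambda^2/w=c_2^2M\rho^2$. Also $f'(0)-f(0)\ge\lambda/(2w)$, and $\|F'-F\|_\infty\asymp\lambda$ when $j=4$. So, for each $j$, no estimate has $e_j\le c\rho$ under both $\xi$ and $\xi'$.

Put $s(x,y)=pf(y-\alpha-\beta x)$, and define $s'$ likewise. In all five cases
$$
\int(\sqrt s-\sqrt{s'})^2dy\le Cp\rho^2(1+x^2),\qquad|p-p'|\le p\rho .
$$
For $j=2,3$ this holds because $\sqrt f$ has a square integrable derivative. For $j=4,5$, $f$ is bounded below on the support of $\psi_w$, so $\int(f'-f)^2/f\le C\lambda^2/w$.

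Let $0<k<\min(\kappa,1)$, or $k=0$ if $\kappa=0$. We have
$$
g+g'\ge h\,(s+s'+f_0),\qquad(s-s')^2\le2(s+s')(\sqrt s-\sqrt{s'})^2,\qquad\frac{s+s'}{s+s'+f_0}\le Cp^kf_0^{-k}.
$$
Where $s+s'>0$, we have $|y|\le(|\beta_*|+o(1))|x|+C$, provided that $\xi'\in\Xi_n$. If $k>0$, it follows that $f_0(y)^{-k}\le C\exp(c_3|x|^a)$ there, for some $c_3<c_1$. By (T) ii), the product of this bound and $1+x^2$ is $H$-integrable. If $k=0$, we only need $E(X^2)<\infty$. Therefore
$$
\iint\frac{(g-g')^2}{g+g'}\le Cp^{1+k}\rho^2+2(p-p')^2\le Cp^{1+k}\rho^2 .
$$

The left side dominates the squared Hellinger distance. So the total variation distance between the two samples tends to 0 as soon as $np^{1+k}\rho^2\to0$. For ii) take $\rho=n^{-r-\gamma/2}$, and for iii) take $\rho=1$. In both cases $\xi'\in\Xi_n$ for the indices $j$ concerned, and the condition holds for $k$ close enough to $\min(\kappa,1)$. Le Cam's two-point argument concludes. $\square$

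### 3.3 Cost of the $\theta$-transformation

Let $(p,\theta)$ be known. We call an estimator *pooled* if it is a function of $(X_1,\dots,X_n)$, of the order statistics of $(Y^\theta_1,\dots,Y_n^\theta)$, and of an independent randomization. It sees both samples but not their pairing. The estimators of $F$ and $f$ in [15], and those in formulas (14) and (16) of [3], are pooled when the true Euclidean parameter is plugged in.

**Theorem 3.2.** *Let $f_0$ be continuous and positive, $h$ arbitrary, $\theta\in\Phi$ and $p=n^{-b}$. There is $c>0$ such that, for large $n$ and $j=4,5$, every pooled estimator satisfies*
$$
\sup_{f\in\mathcal F}P\big(e_j>c\min\{1,(np^2)^{-1/2}\}\big)\ge1/4 .
$$

*Comment.* Under (T) with $\kappa<1$, pooling thus loses a power of $n$. For $1/2\le b<1/(1+\kappa)$ no pooled estimator is uniformly consistent, while $\hat\xi_n$ converges at a polynomial rate without being given $(p,\theta)$.

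*Proof.* We use the pairs (3) with $\rho=\min\{1,(np^2)^{-1/2}\}$. Both hypotheses have the form $(1-\lambda)\psi_{2/M}+\lambda q$, with $q=\psi_{2/M}$ or $q=\psi_w$. Let $\Upsilon$ be the uniform law on the support of $\psi_{2/M}$. In both cases $\chi^2:=\chi^2(q,\Upsilon)\le C/w$.

Fix a bounded interval $I$ with $H(I)>0$. Since $f_0$ is bounded below on compact sets, the law of $(X,Y^\theta)$ can be written as
$$
\mu\,H(\cdot\mid I)\otimes\Upsilon+p\lambda\,H\otimes q+Q .
$$
Here $\mu>0$ is a constant, and the nonnegative measure $Q$ is the same under both hypotheses. Give each observation the type 1, 2 or 3 accordingly, and let $n_1,n_2$ count the first two types.

We reveal to the statistician all the types, all the $X_i$ and the residuals of type 3. The law of these data does not depend on $q$. We also reveal the residuals of types 1 and 2, merged into one list in uniformly random order. This determines everything that a pooled estimator sees.

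Given the other data, the list has $n_2$ entries drawn from $q$, at a uniform random set $B$ of positions, and its other entries are drawn from $\Upsilon$. Let $B'$ be an independent copy of $B$. The second moment of the likelihood ratio of the list with respect to $\Upsilon^{\otimes(n_1+n_2)}$ is
$$
E(1+\chi^2)^{|B\cap B'|}\le\Big(1+\frac{\chi^2n_2}{n_1+n_2}\Big)^{n_2}\le\exp\Big(\frac{\chi^2n_2^2}{n_1+n_2}\Big).
$$
We used that a hypergeometric law is dominated by the binomial one in convex order [9, Theorem 4].

Since $\min\{1,\frac12\sqrt{e^x-1}\}\le\sqrt x$, the law of the list is within $\chi n_2/\sqrt{n_1+n_2}$ of $\Upsilon^{\otimes(n_1+n_2)}$ in total variation (with $0/0=0$). If $Z$ is binomial with parameters $n-1$ and $\mu+p\lambda$, then
$$
E\frac{n_2}{\sqrt{n_1+n_2}}=np\lambda\,E(1+Z)^{-1/2}\le p\lambda\sqrt{n/\mu}.
$$
So the two experiments are at total variation distance at most $Cp\lambda\sqrt{n/w}\le Cc_2$, where $C$ does not depend on $c_2$. Choose $c_2$ to make this at most $1/2$, and apply the two-point argument. $\square$

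## 4 Exact minimax risk in the Gaussian case

Assume (G). The relevant information function is
$$
\Gamma_{t,\beta}(u)=E\,\frac1{t+\varphi(u+\beta X)} .
$$

**Lemma 4.1.** *Let $t\to0$ and $\beta\to\beta_*>1$, and define $\tau>0$ by $\varphi(\tau)=t$. Then, locally uniformly in $s$,*
$$
\tau t^{1-1/\beta^2}\,\Gamma_{t,\beta}(s/\tau)\to A\cosh(\kappa s),\qquad A=\frac{2\pi\sqrt\kappa\,(2\pi)^{(\kappa-1)/2}}{\sin\pi\kappa}.
$$
*The left side is at least $ce^{c|s|}$ for $|s|\le\tau^2$. For $|u|\ge\tau$ we have $\Gamma_{t,\beta}(u)\ge1/(4t)$.*

Let $W$ be a standard Brownian motion on $[0,1]$.

**Lemma 4.2.** *For $\lambda\in[0,1]$ and $z>0$, $\ P(\|W-\lambda W(1)\|_\infty>z)\le P(\|W\|_\infty>z)$.*

These lemmas are proved in Sections 5.2 and 5.3. Set
$$
\sigma^2=\frac{M^{1-\kappa}}A\int_{\mathbb R}\frac{ds}{\cosh\kappa s}=\frac{(\sqrt{2\pi}\,M)^{1-\kappa}\sin\pi\kappa}{2\kappa^{3/2}} .
$$

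We refine $\hat\xi_n$ by a weighting step, which uses the law of the design. Let $(\tilde p,\tilde\alpha,\tilde\beta)$ come from the estimator of Section 2 applied to the first $\lfloor n/\log n\rfloor$ observations. Let $\bar{\mathbb P}$ be the empirical measure of the remaining $\bar n$ observations, and let $P_0=\mathcal N(0,1)^{\otimes2}$. With $t=M\tilde p$, $\Gamma=\Gamma_{t,\tilde\beta}$ and $u=y-\tilde\beta x$, define for $v\in[0,\infty]$
$$
\omega(x,y)=\frac1{(t+\varphi(y))\,\Gamma(u)},\qquad\omega_v=\omega\,\mathbf 1\{|u-\tilde\alpha|\le v\},\qquad\hat B(v)=\bar{\mathbb P}\omega_v-(1-\tilde p)P_0\omega_v .
$$
The final estimators, defined arbitrarily if $\tilde p$ or $\hat B(\infty)$ vanishes, are
$$
\check p=\hat B(\infty),\qquad\check F(y)=\frac12+\operatorname{sign}(y)\frac{\hat B(|y|)}{2\check p}.
$$

**Theorem 4.1.** *Assume (G) and $0<b<1/(1+\kappa)$. For every $z>0$,*
$$
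\lim_n\ \inf_{\hat p}\ \sup_{\Xi_n}P\big(\sqrt N\,|\hat p/p-1|>\sigma z\big)=P(|W(1)|>z),
$$
$$
\lim_n\ \inf_{\hat F}\ \sup_{\Xi_n}P\big(2\sqrt N\,\|\hat F-F\|_\infty>\sigma z\big)=P(\|W\|_\infty>z).
$$
*The two limits are attained by $\check p$ and $\check F$.*

*Comment.* To first order, all the error comes from the values of $Y-\beta X$ in a window of width about $(\log n)^{-1/2}$ around 0. These are the values that the known component hides best.

*Proof.* **Lower bound.** Fix $m\in[M/2,M)$ and $0=s_0<\dots<s_k$. Let $q_j$ be a smooth even density with compact support in $\{s_{j-1}<|s|<s_j\}$. Take $p=n^{-b}$, $\alpha=0$, $\beta=\beta_*$ and $f=\psi_{1/m}$, which equals $m$ near 0. Define $\tau$ by $\varphi(\tau)=mp$. For $\zeta\in\mathbb R^k$, define a proportion $p_\zeta$ and a density $f_\zeta$ by
$$
p_\zeta f_\zeta(u)=pf(u)+pN^{-1/2}\sum_j\zeta_j\,\tau q_j(\tau u).
$$
Since $\tau^3N^{-1/2}\to0$, this parameter belongs to $\Xi_n$ for fixed $\zeta$ and large $n$. Its effective sample size is $N(1+o(1))$. Moreover
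$$
\sqrt N\,(p_\zeta/p-1)=\sum_{i\le k}\zeta_i,\qquad2\sqrt N\,(F_\zeta-F)(s_j/\tau)\to\sum_{i\le j}\zeta_i .\tag{4}
$$

The likelihood ratio of one observation is $1+\sum_j\zeta_j\Lambda_j$, where
$$
\Lambda_j=pN^{-1/2}\,\frac{\tau q_j(\tau(y-\beta x))-\varphi(y)}{pf(y-\beta x)+(1-p)\varphi(y)} .
$$
The $\Lambda_j$ are centred and bounded by $C\tau N^{-1/2}\to0$. The part due to $\varphi(y)$ in the numerator has second moment $O(p^2/N)=o(1/n)$. The remaining parts have disjoint supports. Hence $nE\Lambda_i\Lambda_j\to0$ for $i\ne j$, and by Lemma 4.1,
$$
nE\Lambda_j^2=p^{1-\kappa}\tau\int q_j^2(s)\,\Gamma_{mp,\beta}(s/\tau)\,ds+o(1)\to m^{\kappa-1}A\int q_j^2(s)\cosh(\kappa s)\,ds=:\sigma_j^{-2}.
$$
A Taylor expansion of the logarithm and Lindeberg's theorem show that this family is locally asymptotically normal, with information $\operatorname{diag}(\sigma_j^{-2})$.

We now use the local asymptotic minimax theorem [14, Theorem 3.11.5]. In such a family, for a parameter which is asymptotically linear in $\zeta$ and a loss whose sublevel sets are closed, convex and symmetric, it bounds the asymptotic minimax risk from below by the risk of the efficient estimator in the Gaussian limit. Let $Z_i$ be independent standard Gaussian variables. By (4), for every $z'>z$, our two lower limits are at least
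$$
P\Big(\Big|\sum_{i\le k}\sigma_iZ_i\Big|>\sigma z'\Big)\qquad\text{and}\qquad P\Big(\max_{j\le k}\Big|\sum_{i\le j}\sigma_iZ_i\Big|>\sigma z'\Big).
$$

Let $q_j$ tend in $L_2$ to the density proportional to $1/\cosh(\kappa s)$ on $\{s_{j-1}<|s|<s_j\}$. Then $\sigma_j^2$ tends to the integral of $m^{1-\kappa}/(A\cosh\kappa s)$ over this set. It remains to let $m\uparrow M$, to refine the partition with $s_k\to\infty$, and to let $z'\downarrow z$.

**Upper bound.** By Lemma 2.1, with probability tending to 1 uniformly, the preliminary estimate satisfies the hypothesis of Lemma 3.1. We condition on it. It is then enough to argue along an arbitrary sequence of parameters and of such preliminary values, passing to subsequences when needed.

Put $\delta=\tilde\beta-\beta$, $\nu=pf(\cdot-\alpha)$ and $V=p^{1-1/\beta^2}$, so that $pN^{-1/2}=\sqrt{V/n}$. Define $\tau$ by $\varphi(\tau)=t$. We have $t\sim Mp$ and $\delta\log n\to0$. Lemma 4.1 and dominated convergence give
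$$
\int_{|u|\le\tau}\frac{du}{\Gamma(u)}\sim\sigma^2V,\qquad\int_{\tau^{-1/2}\le|u|\le\tau}\frac{du}{\Gamma(u)}=o(V),\qquad\|\omega\|_\infty\le C\tau p^{-\kappa}.\tag{5}
$$
On $\{|u|>\tau\}$ we have $\omega\le4$, and
$$
P_0(\omega\mathbf 1_{|u|>\tau})\le4t\int\frac{\varphi}{t+\varphi}\le Cp\tau .
$$
Also $P_0(\omega\mathbf 1_{|u|\le\tau})\le\int_{|u|\le\tau}du/\Gamma(u)$. Consequently
$$
P_0\omega\le CV,\qquad P_\xi(\omega^2\mathbf 1_{|u|>\tau})\le Cp\tau=o(V).\tag{6}
$$

*Bias.* By construction, $E\,\omega(X,u+\tilde\beta X)=1$ for every $u$. Furthermore
$$
E\hat B(v)=(\tilde p-p)P_0\omega_v+\int_{|u-\tilde\alpha|\le v}E\big[\omega(X,u+\tilde\beta X)\,\nu(u+\delta X)\big]du .
$$
The first term is $O(\eta V)$. In the second, replacing $\nu(u+\delta X)$ by $\nu(u)$ costs at most
$$
2p|\delta|\log n\int|\dot f|+2p\|\omega\|_\infty P(|X|>\log n).
$$
Replacing $\tilde\alpha$ by $\alpha$ then costs $O(p|\tilde\alpha-\alpha|)$. By Lemma 3.1 ii), all these terms are $o(\sqrt{V/n})$. Thus, uniformly in $v$,
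$$
E\hat B(v)=p\,(2F(v)-1)+o(pN^{-1/2}).\tag{7}
$$

*Fluctuations.* Let $\mathbb G_n(v)=\sqrt{\bar n/V}\,(\bar{\mathbb P}-P_\xi)\omega_v$ and $T_n(v)=P_\xi\omega_v^2/V$. The function $T_n$ is continuous and strictly increasing. Since $\nu\le Mp\sim t$, the measure $\omega^2dP_\xi$ has a marginal density in $u$ which is at most $(1+o(1))/\Gamma(u)$. By (5) and (6), we may assume that $T_n(\infty)\to T\le\sigma^2$. The same bounds show that $T_n$ increases by only $o(1)$ outside the window $\big|v-|\tilde\alpha|\big|\le\tau^{-1/2}$.

We change time to $s=T_n(v)/T_n(\infty)\in[0,1]$ and note three facts.

* Since $P_\xi\omega=O(V)$, the covariance of $\mathbb G_n$ is $T_n(\infty)\min(s,s')+O(V)$.
* Each of its $\bar n$ summands is bounded by $C\|\omega\|_\infty/\sqrt{nV}\le C\tau N^{-1/2}\to0$.
* The functions $\omega_v/\sqrt V$ increase with $s$, and their squared $L_2(P_\xi)$ increments equal $T_n(\infty)|s-s'|$. So $O(\epsilon^{-2})$ brackets of size $\epsilon$ cover them.

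The bracketing central limit theorem for triangular arrays [14, Theorem 2.11.9] applies, and $\mathbb G_n$ converges weakly in $\ell^\infty[0,1]$ to $\sqrt T\,W$. By (7), $\sqrt N(\check p/p-1)=\mathbb G_n(\infty)+o_P(1)$, which proves the claim for $\check p$.

Next, uniformly in $v\ge0$,
$$
2\sqrt N\,(\check F-F)(v)=\mathbb G_n(v)-(2F(v)-1)\,\mathbb G_n(\infty)+o_P(1).
$$
We may assume that $2F(|\alpha|)-1\to\lambda\in[0,1]$. Inside the window, $2F(v)-1\to\lambda$ uniformly. Before it, $\mathbb G_n(v)=o_P(1)$ uniformly and $2F(v)-1\le\lambda+o(1)$. After it, $\mathbb G_n(v)=\mathbb G_n(\infty)+o_P(1)$ uniformly and $2F(v)-1\ge\lambda-o(1)$. As $\check F-F$ is odd, we obtain
$$
2\sqrt N\,\|\check F-F\|_\infty\le\sup_{0\le v\le\infty}|\mathbb G_n(v)-\lambda\mathbb G_n(\infty)|+o_P(1).
$$
The right side converges in law to $\sqrt T\,\|W-\lambda W(1)\|_\infty$. We conclude by Lemma 4.2, the bound $T\le\sigma^2$ and the continuity of the law of $\|W\|_\infty$. $\square$

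## 5 Appendix

### 5.1 Proof of Lemma 3.1

Write $\nu=pf(\cdot-\alpha)$ and $\nu'=p'f'(\cdot-\alpha')$, viewed both as functions and as measures. Put $\delta=\beta'-\beta$ and $d=\alpha'-\alpha$. By (2) there is a constant $R$ with $\nu([-R,R])\ge3p/4$. Changing $X$ into $-X$ if necessary, we assume $\beta>0$.

For an interval $J$ of length $|J|$, let $|J|_1=\min(|J|,1)$. Since $f$ is bounded and Lipschitz,
$$
|\nu(J+z)-\nu(J)|\le Cp\,|z|\,|J|_1 .\tag{8}
$$
Let $E_I$ denote expectation given $X\in I$. For $S=S(I,J,\beta')$, we have $|P_{\xi'}(S)-P_\xi(S)|\le2\eta\sqrt{P_\xi(S)}+\eta^2$. Dividing by $H(I)$ gives
$$
\big|\nu'(J)-E_I\nu(J+\delta X)-(p'-p)E_IF_0(J+\beta'X)\big|\le\frac{2\eta\sqrt{P_\xi(S)}+\eta^2}{H(I)} .\tag{9}
$$

**Step 1: $\Delta:=|p'-p|+p|\delta|\le C\eta$.** Suppose instead that $\Delta/\eta\to\infty$ along a sequence. After extraction, $p\delta/\Delta\to a_1$ and $(p'-p)/\Delta\to a_2$, with $|a_1|+|a_2|=1$. We may also assume that $\alpha,\beta,\beta'$ converge and, by (2), that $f$ converges locally uniformly to a continuous density. We keep the same letters for the limits.

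Apply (9) with $J=(-\infty,v]$ to two fixed bounded intervals $I$ of positive mass, subtract, and divide by $\Delta$. In the limit, the $C^1$ function
$$
x\mapsto a_1\int_0^xf(v-\alpha+\delta s)\,ds+a_2F_0(v+\beta'x)
$$
has the same $H$-average on all such intervals. So it is constant on the support of $H$. This support has no isolated point, so the derivative vanishes on it. This holds for every $v$. Setting $y=v+\beta'x$, we get
$$
a_1f(y-\alpha-\beta x)+a_2\beta'f_0(y)=0\qquad\text{for all }y\in\mathbb R,\ x\in\operatorname{supp}H .
$$
Integration in $y$ gives $a_1=-a_2\beta'$, hence $a_1\ne0$. Then $f(\cdot-\alpha-\beta x)=f_0$ for two different values of $x$. Since $\beta\neq0$, the density $f$ would be periodic, which is impossible.

The next two steps show that, for some $\rho=n^{-r+o(1)}$,
$$
|\delta|\le\rho,\qquad|\nu'(J)-\nu(J)|\le p\big(\rho\sqrt{|J|_1}+\rho^2\big)\quad\text{for all intervals }J.\tag{10}
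$$

**Step 2: the case $\kappa\ge1$.** Fix a bounded interval $I$ of positive mass. Then $P_\xi(S)\le C|J|_1$ and $F_0(J+\beta'x)\le C|J|_1$. So (8), (9) and Step 1 give (10) with $\rho=C\eta/p$.

**Step 3: the case $\kappa<1$.** By (T) i) we can choose $\tau$ with $c_0\tau^a\sim\log(1/p)$, $F_0(-\tau)\le p$ and $f_0\le p$ on $[\tau,\infty)$. Put $\rho_I=\eta/\sqrt{pH(I)}$.

If $S\subset\{|y|\ge\tau\}$, then $F_0(J+\beta'x)\le2p|J|_1$ for $x\in I$, and $P_\xi(S)\le CpH(I)|J|_1$. For such $S$, (9) and Step 1 yield
$$
|\nu'(J)-E_I\nu(J+\delta X)|\le Cp\big(\rho_I\sqrt{|J|_1}+\rho_I^2\big).\tag{11}
$$
If $I$ has fixed length and lies at bounded distance from $\pm\tau/\beta$, then $H(I)=p^{\kappa+o(1)}$ by (T) ii). Hence $\rho_I=n^{-r+o(1)}$.

We first bound $\delta$. Fix $\ell>0$ and $v_0\in[-R,R]$ with $\nu([v_0,R])\ge p/8$. Define
$$
\beta x_1=\tau-v_0+3K\ell,\qquad I_1=[x_1,x_1+\ell],\qquad I_2=[x_1+2\ell,x_1+3\ell],\qquad x_0=x_1+3\ell/2 .
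$$
For $v\ge v_0$ take $J=(v-\delta x_0,\infty)$. On $S(I_i,J,\beta')$ we have $y>v+\beta x+\delta(x-x_0)\ge\tau$, because $|\delta|\le2K$. So (11) applies to both $I_1$ and $I_2$.

Now $J+\delta x=(v+\delta(x-x_0),\infty)$, with $x-x_0\le-\ell/2$ on $I_1$ and $x-x_0\ge\ell/2$ on $I_2$. Subtracting the two instances of (11) eliminates $\nu'$ and gives
$$
\nu\big([v-|\delta|\ell/2,\ v+|\delta|\ell/2]\big)\le Cp\,(\rho_{I_1}+\rho_{I_2}).
$$
If $\delta\neq0$, at most $C/|\delta|$ such intervals are needed to cover $[v_0,R]$. Therefore
$$
|\delta|\le C(\rho_{I_1}+\rho_{I_2}).\tag{12}
$$
With $v_0=-R$ and $\ell=1$, this shows that $|\delta|\le n^{-r+o(1)}$.

Next let $J\subset[0,\infty)$, and let $I$ be the unit interval with left end $(\tau+1)/\beta$. Since $\delta\tau\to0$, we have $S\subset\{y\ge\tau\}$. Then (8) and (11) give the bound in (10), because $\tau=n^{o(1)}$. For $J\subset(-\infty,0]$ we use $-I$, and a general $J$ is cut at 0. This proves (10).

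**Step 4: proof of i).** Taking $J=\mathbb R$ in (10) gives $e_1\le2\rho$.

By the symmetry of $f'$ and $f$, we have $\nu'(J)=\nu'(2\alpha'-J)$ and $\nu(2\alpha'-J)=\nu(J-2d)$. Hence
$$
|\nu(J)-\nu(J-2d)|\le|\nu(J)-\nu'(J)|+|\nu(2\alpha'-J)-\nu'(2\alpha'-J)| .\tag{13}
$$
Taking half-lines for $J$ shows that every interval of length $2|d|$ has $\nu$-mass at most $4p\rho$. Covering $[-R,R]$ gives $|d|\le C\rho$. Then (10) for half-lines gives $e_4\le C\rho$.

Finally, apply (10) to an interval of length $w\le1$ with an arbitrary centre. By (2),
$$
\|\nu'-\nu\|_\infty\le Cp\,(w^2+\rho w^{-1/2}+\rho^2w^{-1}).
$$
The choice $w=\rho^{2/5}$ gives $e_5\le C\rho$.

**Step 5: proof of ii).** Under (G) we may take $\tau=\sqrt{2\log(1/p)}$. Call a quantity *negligible* if it is $O(N^{-1/2}e^{-c\sqrt{\log n}})$ for some $c>0$. This property survives multiplication by powers of $\log n$.

Suppose that $I$ has fixed length and left end in $[0,(\tau-c')/\beta]$, for a constant $c'>0$. Then
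$$
H(I)\ge c\,\tau^{-1}\varphi\big((\tau-c')/\beta\big)\ge p^{1/\beta^2}e^{c\tau},
$$
so $\rho_I$ is negligible.

Let $v_0=1/(4M)$. Since $\nu([-v_0,v_0])\le p/2$, one of $[v_0,R]$ and $[-R,-v_0]$ has mass at least $p/8$. Changing $(X,Y)$ into $(-X,-Y)$ if necessary, we assume that it is the first. Apply (12) with $\ell=v_0/(10K)$. The left ends of $I_1$ and $I_2$ are at most $(\tau-v_0/2)/\beta$, so $\delta$ is negligible.

Let $v_1=1/(48LR)$. For $J\subset[v_1,\infty)$, apply (8) and (11) with the unit interval $I$ whose left end is $(\tau-v_1/2)/\beta$. For $J\subset(-\infty,-v_1]$, use $-I$. It follows that $|\nu'(J)-\nu(J)|/p$ is negligible, uniformly over the intervals $J$ that avoid $(-v_1,v_1)$.

The function $\nu/p$ is $L$-Lipschitz, with supremum at least $3/(8R)$ and infimum 0. Remove from $\mathbb R$ the intervals $(-v_1,v_1)$ and $(2\alpha-2v_1,2\alpha+2v_1)$. They account for an oscillation of at most $6Lv_1=1/(8R)$, and at most three intervals remain. One of these therefore contains some $J=[y_1,y_2]$ with $|\nu(y_2)-\nu(y_1)|\ge p/(13R)$.

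Since $d\to0$, both $J$ and $2\alpha'-J$ avoid $(-v_1,v_1)$. So the right side of (13), divided by $p$, is negligible. By Taylor's formula, the left side is at least $2p|d|/(13R)-Cpd^2$. Hence $d$ is negligible. $\square$

### 5.2 Proof of Lemma 4.1

Put $k=1/\beta^2$, so that $u+\beta X\sim\mathcal N(u,1/k)$. In the integral defining $\Gamma_{t,\beta}(u)$, group the points $z$ and $-z$, and set $z=\tau+y/\tau$. With $\Delta=y+y^2/(2\tau^2)$ we have $\varphi(z)=te^{-\Delta}$, and
$$
\tau t^{1-k}\,\Gamma_{t,\beta}(u)=2\sqrt k\,(2\pi)^{(k-1)/2}e^{-ku^2/2}\int_{-\tau^2}^\infty\cosh\big(ku(\tau+y/\tau)\big)\frac{e^{-k\Delta}}{1+e^{-\Delta}}\,dy .
$$
On the domain of integration, $\Delta$ has the sign of $y$ and $|\Delta|\ge|y|/2$. So the last fraction is at most $\exp(-\min(k,1-k)|y|/2)$. For $u=s/\tau$ with $s$ bounded, dominated convergence applies, and the limit follows from
$$
\int_{\mathbb R}\frac{e^{-\kappa y}}{1+e^{-y}}\,dy=\frac\pi{\sin\pi\kappa}.
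$$

Keeping only $0\le y\le1$ in the integral gives the lower bound $c\exp(k\tau|u|-ku^2/2)$. For $|u|\le\tau$ this is at least $c\exp(k\tau|u|/2)$.

If $|u|\ge\tau$, then with probability $1/2$ the variable $\beta X$ has the sign of $u$, in which case $\varphi(u+\beta X)\le t$. Hence $\Gamma_{t,\beta}(u)\ge1/(4t)$. $\square$

### 5.3 Proof of Lemma 4.2

Let $W^\circ$ be a Brownian bridge, and define
$$
G(x_1,x_2)=\varphi(x_2-x_1)\,P\Big(\sup_{0\le s\le1}\big|(1-s)x_1+sx_2+W^\circ(s)\big|\le z\Big).
$$
This function is even, bounded, compactly supported and positive near 0. It is also log-concave. Indeed, when $s$ ranges over a finite set this follows from Prékopa's theorem that marginals of log-concave functions are log-concave, and the property passes to the limit along dyadic grids.

For such a function, Ball's theorem [2] states that $\|v\|_G:=\big(\int_{\mathbb R}G(xv)\,dx\big)^{-1}$ defines a norm on $\mathbb R^2$. Conditioning on $W(1)=x$ shows that
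$$
P\big(\|W-\lambda W(1)\|_\infty\le z\big)=1/\|(-\lambda,1-\lambda)\|_G .
$$
By time reversal, this probability is the same for $\lambda=0$ and $\lambda=1$. By convexity of the norm, it is at least as large for every $\lambda\in[0,1]$. $\square$

## References

[1] E. Arias-Castro and R. Huang. The sparse variance contamination model. arXiv:1807.10785.

[2] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88 (1988).

[3] L. Bordes, I. Kojadinovic and P. Vandekerkhove. Semiparametric estimation of a two-component mixture of linear regressions in which one component is known. *Electron. J. Stat.* 7 (2013). arXiv:1301.3473.

[4] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).

[5] T. T. Cai, X. J. Jeng and J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B* 73 (2011).

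[6] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32 (2004).

[7] C. T. Ekstrøm and C. B. Pipper. Moment-based estimation of mixtures of regression models. arXiv:1905.06467.

[8] S. Gadat, J. Kahn, C. Marteau and C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $\mathbb L^2$ strategy. arXiv:1604.00306.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).

[10] D. R. Hunter and D. S. Young. Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* 24 (2012).

[11] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6 (1997).

[12] M.-L. Martin-Magniette, T. Mary-Huard, C. Bérard and S. Robin. ChIPmix: mixture model of regressions for two-color ChIP-chip analysis. *Bioinformatics* 24 (2008).

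[13] R. K. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78 (2016).

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[15] P. Vandekerkhove. Estimation of a semiparametric contaminated regression model. arXiv:1111.2298.

[16] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13 (1985).

[17] T. T. Cai, J. Jin and M. G. Low. Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* 35 (2007).
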